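\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dfc}{def}

\title{A sharp width threshold for a priori guarantees of\\ finite-time convergence in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the loss of a deep network can serve as a Lyapunov function that brings the training error to zero, in finite time, on every data set and from every initialization. For a ReLU network with $L\ge2$ hidden layers of width $m$, the largest admissible number of samples is $m+\Theta(\log m)$, with constants independent of $L$. The same network can interpolate order $m^2$ samples. Below the threshold we construct a control that reaches zero error. Under a slightly stronger condition on the width, a control of unit magnitude does so within an explicit time that does not depend on the depth. Above the threshold we construct, at every depth, a region of positive loss that no weight update can leave without increasing the loss. Finally, we prove that this obstruction survives perturbations of the data and smoothing of the activation.
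\end{abstract}

\section{Introduction}
A convergence guarantee is a priori if it can be stated before training begins. Control theory offers a template for such guarantees: regard the rates of the weights as control inputs and the loss as a Lyapunov function. Finite-time stability \cite{BB} has been used in this way to design optimization flows \cite{Cortes,RB}. Rankawat, Rankawat and Oza \cite{RRO} proposed it for multi-layer networks of arbitrary depth. Their derivation treats one input at a time, and its key inequality needs a lower bound on the back-propagated errors that their assumptions do not provide. Their proposal leads to a more basic question. On how many samples can \emph{any} update, however it is designed, take the loss of a given network to zero from every initialization without ever increasing it?

Existing works on loss landscapes give sufficient conditions. With $N$ samples, width $N$ excludes spurious valleys for one hidden layer \cite{VBB} and for deep networks \cite{N19}. A last hidden layer of that width excludes sub-optimal basins \cite{LDS}. These conditions are far above what interpolation needs, since two hidden layers of width $O(\sqrt N)$ already fit any $N$ samples \cite{YSJ}. Widths close to $\sqrt N$ also suffice for training on random data from a suitable initialization \cite{BAM}, and for connecting solutions whose features are sufficiently good \cite{NBM}. One might therefore expect depth, or a large number of weights, to make up for a lack of width.

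Results in the opposite direction mostly concern shallow networks. These can have strict spurious minima when they are narrow \cite{LDS}, and can have disconnected sets of global minima \cite{N21,Kud}. Deep piecewise linear networks have spurious local minima \cite{HWT}, but those occur at large widths too and need not prevent an escape at constant loss. The obstruction in \cite{NLV} comes from conservation laws of gradient flow and does not bind other updates. We know of no earlier result that locates the threshold for deep networks, even up to a constant factor.

The focus of this paper is that threshold. Let $N^\star(m,L)$ be the largest number of samples for which the above guarantee is possible in a ReLU network with $L$ hidden layers of width $m$. Our main result is that, for all $m\ge16$ and all $L\ge2$,
\begin{equation}\label{e:main}
m+\lfloor\tfrac12\log_2m\rfloor-1\;\le\;N^\star(m,L)\;<\;m+4\lceil\log_2m\rceil+60 .
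\end{equation}
Thus the classical width condition can be relaxed by a logarithmic term, and no depth relaxes it further in order of magnitude. The upper bound is the principal contribution. It produces spurious minima that are isolated, apart from the rescaling of units, in networks with arbitrarily many weights per sample. We also show that at width $N+2\lceil\sqrt N\rceil$ there is an explicit settling time under bounded control, independent of the depth.

The paper is organized as follows. Section \ref{s:one} treats one layer. Section \ref{s:multi} proves the lower bound in \eqref{e:main}, and Section \ref{s:time} bounds the settling time. Section \ref{s:trap} proves the upper bound, and Section \ref{s:pert} admits perturbations. Section \ref{s:num} evaluates the bounds, and Section \ref{s:concl} discusses their limits.

\section{Proposed weight updates and their limits}
Let $x_1,\dots,x_N\in\R^n$ be the inputs and $y_1^\star,\dots,y_N^\star\in\R$ the targets. With $\sigma(z)=\max(z,0)$ applied entrywise, the network computes
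\[
h_i^0=x_i,\qquad z_i^l=W^lh_i^{l-1}+b^l\in\R^m,\qquad h_i^l=\sigma(z_i^l)\quad(1\le l\le L),\qquad y_i=\langle a,h_i^L\rangle+a_0 .
\]
The vector $w$ collects all weights and biases. Following \cite{RRO}, the control input is $\dot w$ and the candidate Lyapunov function is
\[
E=\sum_{i=1}^N\frac{|y_i-y_i^\star|^{\alpha+1}}{\alpha+1}.
\]
Any $\alpha>0$ is allowed, so the square loss is included.

\begin{assumption}\label{a:1}
The inputs are pairwise distinct.
\end{assumption}

A \emph{Lyapunov trajectory} is a Lipschitz path $w(t)$ along which $E$ does not increase. It is \emph{silent} if the output vector $y\in\R^N$ stays constant. We define $N^\star(m,L)$ as the largest integer with the following property: for every $n$, every data set of at most that size satisfying Assumption \ref{a:1}, and every $w(0)$, some Lyapunov trajectory reaches $E=0$ in finite time.

\subsection{Motivation}\label{s:one}
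We start with a single layer, and identify each unit with the vector of its $N$ values. The pre-activations available to a unit form a subspace $Z\subset\R^N$ containing the all-ones vector $\one$. A \emph{unit over} $Z$ is a vector $\sigma(z)$ with $z\in Z$. Two samples belong to the same \emph{class} of $Z$ if every $z\in Z$ agrees on them. Let $\widehat Z$ be the space of vectors that are constant on classes, and define the \emph{defect}
\[
\dfc Z=\dim\widehat Z-\dim Z .
\]

\begin{lemma}\label{l:few}
Some $s\in Z$ takes different values on different classes. The units over $Z$ span $\widehat Z$, and every vector in $\widehat Z$ is a constant plus a linear combination of at most $\dfc Z+1$ of them.
\end{lemma}
\begin{proof}
The first claim holds because $Z$ is not a finite union of proper subspaces. Taking one $t$ slightly below each value of $s$, the vectors $\sigma(s-t\one)$ form a triangular basis of $\widehat Z$. Hence $\dfc Z$ of them span $\widehat Z$ together with $Z$. Finally, each $z\in Z$ equals $\sigma(z+C\one)-C\one$ for large $C$.
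\end{proof}

The usual way to free a unit is to find a linear dependence among the units, which is guaranteed only at width about $N$. The first result frees units without such a dependence. The merging of compatible units appears in \cite{WLP}, and the final count is Hansel's argument \cite{Hansel}.

\begin{theorem}\label{t:sparse}
Let $\dfc Z\le c$. From any tuple $(z_1,\dots,z_p)\in Z^p$ there is a piecewise linear path in $Z^p$, along which $\sum_j\sigma(z_j)$ is constant, to a tuple with at most $4^c$ nonzero members.
\end{theorem}
\begin{proof}
Keep one sample from each class, so that $Z$ is defined by at most $c$ equations. Let $k$ be the number of nonzero $z_j$. Let $J_i^+$ and $J_i^-$ be the sets of $j$ for which the entry $z_{ij}$ is positive and negative, respectively. We use two moves.

First, consider variations of the nonzero entries that keep each $z_j$ in $Z$ and preserve each sum $\sum_{j\in J_i^+}z_{ij}$. If a nonzero variation exists, follow it or its negative until some entry first vanishes. Second, suppose that two nonzero members $z_j,z_{j'}$ never have opposite signs. Then follow $(z_j+tz_{j'},(1-t)z_{j'})$ for $0\le t\le1$. Both moves preserve $\sum_j\sigma(z_j)$, and both decrease the sum of $k$ and the number of nonzero entries. So eventually neither is available.

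At that point the linear system in the first move has no more unknowns than equations:
\[
\sum_i\big(|J_i^+|+|J_i^-|\big)\le kc+\#\{i:J_i^+\ne\emptyset\}.
\]
Call $i$ mixed if both $J_i^+$ and $J_i^-$ are nonempty. The inequality gives $\sum_{i\text{ mixed}}(|J_i^+|+|J_i^-|-1)\le kc$. Thus, if $d_j$ counts the mixed samples at which $z_j$ is nonzero, then $\sum_jd_j\le2kc$.

For each mixed $i$, independently delete one of $J_i^+,J_i^-$, chosen by a fair coin. Any two nonzero members have opposite signs somewhere, so at most one of them survives. Taking expectations and using convexity gives $1\ge\sum_{j:z_j\ne0}2^{-d_j}\ge k\,2^{-2c}$.
\end{proof}

\subsection{Multi Layer Case}\label{s:multi}
Let $Z^l\subset\R^N$ be spanned by $\one$ and the units of layer $l$, with the input coordinates serving as layer $0$. The units of layer $l+1$ are units over $Z^l$, so $\widehat Z^{l+1}\subset\widehat Z^l$. A piecewise linear path of pre-activations in $Z^l$ lifts to a piecewise linear path of incoming weights.

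\begin{theorem}\label{t:pos}
Let Assumption \ref{a:1} hold, and let $L\ge2$, $m\ge16$ and $N\le m+\frac12\log_2m-1$. Then from every initialization some Lyapunov trajectory reaches $E=0$ in finite time.
\end{theorem}
\begin{proof}
Put $c=\max(N-m-1,0)$ and $q=4c+5$. Then $m\ge4^{c+2}$, and therefore $m-q\ge\max(q,2\cdot4^c)$. We use induction on $L$.

\emph{Step 1: small defect.} Suppose that $1\le l\le L-1$, $\dim Z^l\le m$ and $Z^l\ne\widehat Z^{l-1}$. Then some unit of layer $l$ is a combination of $\one$ and the other units. Transfer its outgoing weights linearly to those units and to the biases. Next move its incoming weights so that it ends outside the previous $Z^l$, which Lemma \ref{l:few} allows. These moves are silent and increase $\dim Z^l$. Repeating them leads to
\begin{equation}\label{e:rich}
\dim\widehat Z^{l-1}-\dim Z^l\le c,\qquad\text{and hence}\qquad\dfc Z^l\le c .
\end{equation}
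Do this first for $l=L-2$, if $L\ge3$, and then for $l=L-1$.

\emph{Step 2: spare units.} Apply Theorem \ref{t:sparse} to the pre-activations of layer $L$, multiplied by $|a_j|$, separately for $a_j>0$ and for $a_j<0$. Then take to zero the output weights of the units that vanish. At most $m-q$ output weights remain nonzero.

We can now \emph{switch} silently to any representation of $y$ as a constant plus a combination of at most $q$ units over $Z^{L-1}$. To do so, install these units in positions with zero output weight, and move $(a,a_0)$ linearly to the new representation. Since $q\le m-q$, switching can be repeated.

\emph{Step 3: a separating unit.} We make the first unit $u$ of layer $L-1$ separate the classes of $Z^{L-2}$. Raise its bias until all its pre-activations are positive. Then add to them a small multiple of a separating vector in $Z^{L-2}$, keeping them positive and keeping all strict inequalities between them. The resulting path $u(t)$ ends at a separating vector, and $u_i(0)<u_{i'}(0)$ implies $u_i(t)<u_{i'}(t)$ throughout.

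It remains to make this motion silent. Let $Z'$ be spanned by $\one$ and the other units of layer $L-1$. By \eqref{e:rich}, $y$ is the sum of a vector in $Z'$ and a combination of at most $c+1$ indicators of classes of the initial $Z^{L-1}$. Let $s\in Z'$ separate the classes of $Z'$, and put $v(t)=s+\epsilon u(t)$. For small $\epsilon>0$, the level sets of $v(0)$ are the classes of the initial $Z^{L-1}$, and strict inequalities between entries of $v(0)$ persist for all $t$.

For a nonempty proper set of the form $I=\{i:v_i(0)>\tau\}$, put $v_-(t)=\max_{i\notin I}v_i(t)$ and $v_+(t)=\min_{i\in I}v_i(t)$. Then $v_-<v_+$, and at all times
\[
\one_I=\frac{\sigma(v-v_-\one)-\sigma(v-v_+\one)}{v_+-v_-}.
\]
The indicator of a class is a difference of two vectors, each of which is of this kind or constant. So $y$ is represented along the whole path by $4(c+1)+1=q$ units whose weights are Lipschitz in $t$. Switch to this representation at $t=0$ and follow it.

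\emph{Step 4: descent.} If $L=2$, then $Z^1$ now separates all samples and has defect at most $c+1$. By Lemma \ref{l:few}, $c+2$ units represent $y^\star$. Install them in spare positions and move $(a,a_0)$ linearly to this representation. The output travels along the segment from $y$ to $y^\star$, so $E$ decreases to zero.

If $L\ge3$, choose a set $J$ of $c+1$ units of layer $L-1$, not including the first. The span of $\one$ and the units outside $J$ has the same classes as $Z^{L-2}$, and its defect is at most $2c+2$. Switch to a representation of $y$ by $2c+3\le q$ units that do not read from $J$. The units in $J$ can now move silently. Since $y\in\widehat Z^{L-2}$ and $\dfc Z^{L-2}\le c$, Lemma \ref{l:few} lets us place them so that $y\in Z^{L-1}$.

Finally, switch to the representation $y=\sigma(y+C\one)-C\one$. Choose $C$ so that this unit is active for every output whose loss is at most the current one. Its incoming weights then act as the output layer of a network with $L-1$ hidden layers, and the induction hypothesis completes the trajectory.
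\end{proof}

\subsection{A priori settling time}\label{s:time}
The trajectory of Theorem \ref{t:pos} can be run in any prescribed time if the control may be large. Under a bounded control, a few more units give an explicit settling time.

\begin{assumption}\label{a:2}
The data satisfy $\|x_i\|_2\le1$ and $|y_i^\star|\le1$. For some unit vector $v$ and some $\gamma\in(0,1]$, the numbers $s_i=1+\langle v,x_i\rangle$ differ pairwise by at least $\gamma$.
\end{assumption}

Any data satisfying Assumption \ref{a:1} satisfy Assumption \ref{a:2} after rescaling. The next lemma is a version, with bounded weights, of the known memorization result \cite{YSJ}.

\begin{lemma}\label{l:mem}
Let Assumption \ref{a:2} hold and let $L\ge2$. Some network of width $2\lceil\sqrt N\rceil$ with $\|w\|_\infty\le32\gamma^{-2}$, $\|a\|_\infty\le1$ and $a_0=0$ has zero loss.
\end{lemma}
\begin{proof}
Let $k=\lceil\sqrt N\rceil$. Split the numbers $s_i\in[0,2]$ into at most $k$ consecutive runs of at most $k$ numbers. On a run $t_1<t_2<\cdots$, the piecewise linear interpolant of the targets is $\mu_0+\sum_{p=1}^{k-1}\mu_p\sigma(s-t_p)$, where $|\mu_0|\le1$, $|\mu_p|\le4/\gamma$, and unused terms are zero. On this run define $\phi_0^\pm=\sigma(\pm\mu_0)$ and $\phi_p^\pm(s)=\sigma(\pm\mu_p)(s-t_p)$. Extend these $2k$ functions linearly across the gaps between runs. Then $\sum_{p=0}^{k-1}[\sigma(\phi_p^+)-\sigma(\phi_p^-)]$ fits the targets.

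Each $\phi_p^\pm$ is bounded by $8/\gamma$ and has slopes bounded by $16/\gamma^2$. It is therefore a combination, with coefficients bounded by $32/\gamma^2$, of $1$ and the at most $2k$ functions $\sigma(s-t)$ with $t$ an endpoint of a run. These functions form layer $L-1$. Each earlier layer carries $s$ in one unit.
\end{proof}

\begin{theorem}\label{t:time}
Let Assumption \ref{a:2} hold, and let $L\ge2$, $m\ge N+2\lceil\sqrt N\rceil$ and $\|w(0)\|_\infty\le R$. Then a Lyapunov trajectory with $\|\dot w\|_\infty\le1$ reaches $E=0$ by the time
\[
T=3mR+33\gamma^{-2}.
\]
\end{theorem}
\begin{proof}
We quantify the pruning argument of \cite{N19,Kud}. In each hidden layer, choose among the units a basis of their span that has maximal volume. It has at most $N$ members. By Cramer's rule, every other unit is a combination of these with coefficients in $[-1,1]$. Transfer the outgoing weights of the other units to the basis, linearly and in all layers at once. No pre-activation changes. This takes time at most $mR$ and leaves all weights bounded by $mR$.

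Each layer now has $2\lceil\sqrt N\rceil$ units that feed neither a basis unit nor the output. Move their incoming weights to those of the network in Lemma \ref{l:mem}. This is silent and takes time at most $mR+32\gamma^{-2}$. Finally, move $(a,a_0)$ linearly to the output layer of that network, in time at most $mR+1$.
\end{proof}

\begin{remark}
In both theorems the loss is constant until the last stage, in which the error shrinks linearly. If that stage has duration $T_1$, then $\dot E=-(\alpha+1)T_1^{-1}E(0)^{1-\beta}E^\beta$ on it, with $\beta=\alpha/(\alpha+1)$. This is the type of decay sought in \cite{RRO}. Both controls are planned from the data and the initial weights. They are not local back-propagation rules.
\end{remark}

\subsection{Failure at every depth}\label{s:trap}
A \emph{trap} is a nonempty open set $\U$ of weights with $0<\inf_{\U}E<\inf_{\partial\U}E$. A Lyapunov trajectory that starts in $\U$ with loss below $\inf_{\partial\U}E$ never leaves $\U$. A trap therefore rules out even asymptotic convergence to zero, from an open set of initializations.

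\begin{theorem}\label{t:trap}
Let $m\ge6$, $L\ge1$ and $N\ge m+4\lceil\log_2m\rceil+60$. There are $N$ distinct inputs in $\R^m$, and targets, for which the network has a trap $\U$. For any $\epsilon>0$, the targets can be chosen so that $\inf_\U E$ is at least $1-\epsilon$ times the loss of the best constant predictor.
\end{theorem}

Theorems \ref{t:pos} and \ref{t:trap} together prove \eqref{e:main}. If $L\ge2$ and $N\le\lfloor m/2\rfloor^2$, Lemma \ref{l:mem} shows that the same network can fit these data exactly.

In the construction, the layers alternate between an affine map and its inverse. Most samples, the \emph{anchors}, are unchanged by $\sigma$ and lie on many of its kinks. They penalize lowering a pre-activation. A few others, the \emph{probes}, are clipped slightly in every layer, and they penalize raising one. Each clipping causes the next, so the same probes serve at all depths. The role of kinks in sharp minima, and the use of multipliers at kinks, are known \cite{LvB,YSJ2}.

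\begin{proof}
\emph{Step 1: the layer map.} Divide the coordinates into the groups $G_1=\{1,2\}$, $G_2=\{3,4\}$ and $G_0=\{5\}\cup D$, where $D=\{6,\dots,m\}$. Group indices are read modulo $3$. We call $\{1\},\dots,\{5\}$ and $D$ the \emph{blocks}, so each group consists of two blocks. For $x\in\R^m$ put $t_k=\sum_{j\in G_k}x_j$ for $k=1,2$, and $t_0=\sum_{j\in G_0}x_j-1$. For $j\in G_k$ define
\[
(Fx)_j=x_j+\frac{t_{k-1}-t_{k+1}}{3|G_k|},
\qquad\text{so that}\qquad
(F^{-1}x)_j=x_j+\frac{2t_{k+1}-t_k-t_{k-1}}{6|G_k|}.
\]
The second formula follows from $t_k(Fx)=t_k+(t_{k-1}-t_{k+1})/3$. The map $F$ fixes the standard basis vectors $e_j$ with $j\in D$. Its linear part $A$ satisfies $A^\top\one=\one$, and both $A$ and $A^{-1}$ have positive diagonals.

A \emph{pair} $(P,Q)$ consists of nonempty sets $P\subset G_{k+1}$ and $Q\subset G_k$, for some $k$. The formulas give
\begin{equation}\label{e:neg}
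A_{j'j}<0\quad\text{and}\quad(A^{-1})_{jj'}<0\qquad(j\in P,\ j'\in Q).
\end{equation}
Let $V_{P,Q}=\{x:x_P=0,\ (Fx)_Q=0\}$. The increment of $F$ on $G_k$ does not involve the coordinates in $G_k$. Hence
\begin{equation}\label{e:coord}
(Fx)_j\ \ (j\in G_k),\qquad x_j\ \ (j\notin G_k)
\end{equation}
are affine coordinates on $\R^m$. In them, $V_{P,Q}$ is a coordinate subspace of dimension $m-|P|-|Q|$. Call $x\in V_{P,Q}$ \emph{strict} if $x$ is positive outside $P$ and $Fx$ is positive outside $Q$.

Strict points exist when $P$ and $Q$ are blocks. Start from the point that vanishes on $P\cup Q$, is constant on the rest of each group, and has $t_k=t_{k+1}=2$ and $t_{k-1}=1$. Its nonzero entries in a group $G$ are at least $1/|G|$. Raise its entries in $Q$ to $1/(3|G_k|)$, so that $2<t_k<7/3$. The increment of $F$ is now $-1/(3|G_k|)$ on $G_k$, positive on $G_{k+1}$, and greater than $-1/(9|G_{k-1}|)$ on $G_{k-1}$. So this point is strict. Strict points form a relatively open set, and therefore affinely span $V_{P,Q}$.

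\emph{Step 2: the anchors.} The set $X$ of anchors contains the $m-5$ points $e_j$, $j\in D$. For each of the twelve pairs of blocks, we add strict points so that $X\cap V_{P,Q}$ affinely spans $V_{P,Q}$. For the four pairs involving $D$, this space has dimension $4$ and we add five points. For the other eight it has dimension $m-2$ and contains all $e_j$, $j\in D$, so we add four. Thus $|X|\le m+47$, and $x\ge0$ and $Fx\ge0$ for every anchor.

Label the elements of $D$ by distinct binary strings of length $\lceil\log_2m\rceil$. A \emph{bit class} is a nonempty subset of $D$ obtained by fixing one bit. Let $\mathcal R$ consist of the twelve pairs of blocks and the pairs $(S,\{3\})$ and $(\{1\},S)$ for all bit classes $S$. Then $|\mathcal R|\le12+4\lceil\log_2m\rceil$.

For $r=(P,Q)\in\mathcal R$, let $X_r=X\cap V_{P,Q}$ and let $p_r$ be the barycenter of $X_r$. This point is strict. For a pair of blocks this is clear. For $(S,\{3\})$, the set $X_r$ contains a strict point of $V_{D,\{3\}}$ and every $e_j$ with $j\in D\setminus S$. The case $(\{1\},S)$ is the same.

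Write $P_r^l=P$ for odd $l$ and $P_r^l=Q$ for even $l$, and put
\[
K_j^l=\bigcup\{X_r:\ j\in P_r^l\}.
\]
We claim that
\begin{equation}\label{e:span}
K_j^l\text{ affinely spans }\{x_j=0\}\text{ for odd }l,\text{ and }\{(Fx)_j=0\}\text{ for even }l .
\end{equation}
For odd $l$, let $P\subset G_{k+1}$ be the block containing $j$, and let $Q,Q'$ be the blocks of $G_k$. By \eqref{e:coord}, $V_{P,Q}$ and $V_{P,Q'}$ together affinely span $\{x_P=0\}$. This suffices unless $P=D$. In that case the bit classes put every $e_{j'}$ with $j'\in D\setminus\{j\}$ into $K_j^l$, and these supply the missing directions. For even $l$, exchange the roles of $P$ and $Q$ and use $Fe_{j'}=e_{j'}$.

\emph{Step 3: the network and the inputs.} Define weights $w^\circ$ as follows. The affine map $F^l$ of layer $l$ is the identity for $l=1$, is $F$ for even $l$, and is $F^{-1}$ for odd $l\ge3$. Set $a=\one$ and $a_0=0$. The inputs are:
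\begin{itemize}
\item the anchors;
\item their barycenter $x_0$, called the \emph{center};
\item for each $r=(P,Q)\in\mathcal R$, the probe $x_r=p_r+\eta\xi_r$, where $\eta>0$ is small and $\xi_r$ is chosen by \eqref{e:coord} to satisfy $(\xi_r)_P=-\one$ and $(A\xi_r)_Q=0$.
\end{itemize}
These are distinct for small $\eta$, and there are at most $m+4\lceil\log_2m\rceil+60$ of them. Add arbitrary further distinct inputs to reach $N$.

An anchor or the center $x$ has pre-activation $x$ in odd layers and $Fx$ in even layers. For the center, every entry is positive. In particular, by \eqref{e:span}, the anchors affinely span $\R^m$.

For small $\eta$, the pre-activation $z_r^l$ of a probe is negative on $P_r^l$ and positive elsewhere. Positivity holds because $z_r^l$ is within $O(\eta)$ of $p_r$ or $Fp_r$. Negativity is clear for $l=1$. To pass from $l$ to $l+1$, write
\[
z_r^{l+1}=F^{l+1}z_r^l+W^{l+1}(h_r^l-z_r^l).
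\]
The first term is $Fx_r$ if $l=1$ and $h_r^{l-1}$ if $l\ge2$, so it vanishes on $P_r^{l+1}$. The second term is negative there by \eqref{e:neg}.

\emph{Step 4: the multipliers.} Write $\bar h=(h,1)$. We construct scalars $\lambda_i$, not all zero, and vectors $g_i^l,\delta_i^l\in\R^m$ such that
\begin{gather}
g_i^L=\lambda_i\one,\qquad g_i^{l-1}=(W^l)^\top\delta_i^l\quad(l\ge2),\label{e:M1}\\
\sum_i\lambda_i\bar h_i^L=0,\qquad\sum_i\delta_{ij}^l\,\bar h_i^{l-1}=0\quad\text{for all }j,l,\label{e:M2}\\
\delta_{ij}^l=g_{ij}^l\ \text{ if }z_{ij}^l>0,\qquad
\delta_{ij}^l=0\ \text{ if }z_{ij}^l<0,\qquad
0\le\delta_{ij}^l\le g_{ij}^l\ \text{ if }z_{ij}^l=0,\label{e:M3}
\end{gather}
and such that $0<\delta_{ij}^l<g_{ij}^l$ for $i\in K_j^l$. We take \eqref{e:M1} as the definition of $g$. For the additional inputs all multipliers are zero. For the center, set $\lambda_0=-|X|$ and $\delta_0^l=g_0^l$.

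For a probe, set $\lambda_r=-\kappa$, with $\kappa>0$ small. Set $\delta_r^l=g_r^l+v_r^l$, where $v_r^l$ is supported on $P_r^l$ and cancels the entries of $g_r^l$ there. These vectors are proportional to $\kappa$ and independent of $\eta$. Moreover, $v_r^l$ is positive on $P_r^l$. This is clear for $l=L$, and for $l\ge2$ we have
\[
g_r^{l-1}=(W^l)^\top g_r^l+(W^l)^\top v_r^l .
\]
The first term is $-\kappa\one$ if $l=L$ and $\delta_r^{l+1}$ otherwise, so it is nonpositive on $P_r^{l-1}$. The second term is negative there by \eqref{e:neg}. The claim follows by descending induction.

For an anchor $i$, begin with the values
\begin{equation}\label{e:anchor}
\lambda_i=1+\sum_{r:\,i\in X_r}\frac{\kappa}{|X_r|},\qquad
\delta_i^l=g_i^l-\sum_{r:\,i\in X_r}\frac{v_r^l}{|X_r|}.
\end{equation}
The $j$th entry of the last sum is positive if $i\in K_j^l$ and zero otherwise. We correct these values by $O(\eta)$. First, $\sum_i\lambda_i\bar h_i^L=O(\eta)$ by the definitions of $x_0$ and $p_r$. Since the anchors affinely span $\R^m$, an $O(\eta)$ change of their $\lambda_i$ makes this sum zero.

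Now descend through the layers. At layer $l$, the equations already arranged give $\sum_ig_{ij}^l\bar h_i^l=0$ for every $j$. We have $h_i^l-z_i^l=O(\eta)$ for the anchors, center and probes. So with \eqref{e:anchor},
\[
\sum_i\delta_{ij}^l\bar z_i^l
=\sum_ig_{ij}^l\bar z_i^l+\sum_rv_{rj}^l\Big(\bar z_r^l-\frac1{|X_r|}\sum_{i\in X_r}\bar z_i^l\Big)=O(\eta).
\]
The $j$th coordinate of this vector is exactly zero, because it equals $\sum_i\delta_{ij}^lz_{ij}^l=\sum_ig_{ij}^lh_{ij}^l$. By \eqref{e:span}, the $\bar z_i^l$ with $i\in K_j^l$ span all vectors whose $j$th coordinate is zero. An $O(\eta)$ change of the $\delta_{ij}^l$ with $i\in K_j^l$ therefore makes the sum vanish. Since $F^l$ is invertible, this gives \eqref{e:M2} at layer $l$.

Finally, $(W^l)^\top\one=\one$, so for anchors both $g_i^l$ and $\delta_i^l$ equal $\one+O(\kappa+\eta)$. Choosing first $\kappa$ and then $\eta$ small gives \eqref{e:M3} and the strict inequalities on $K_j^l$.

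Let $y_i$ be the outputs at $w^\circ$, and set $y_i^\star=y_i-\sign(\lambda_i)|\lambda_i|^{1/\alpha}$. Then $\partial E/\partial y_i=\lambda_i$ and $E(w^\circ)>0$. All multipliers may first be scaled by any positive constant. As that constant grows, the ratio of $E(w^\circ)$ to the loss of the zero predictor tends to $1$. This gives the last assertion of the theorem, once we find a trap with $\inf_\U E=E(w^\circ)$.

\emph{Step 5: a strict minimum.} Let $\tilde w=w^\circ+\Delta w$ be near $w^\circ$, with values $\tilde z,\tilde h,\tilde y$, and let $\Delta w'$ be the hidden-layer part of $\Delta w$. To remove the rescaling of units, restrict $\tilde w$ to the closed set $\mathcal S=\{\tilde w:\tilde z_0^l=z_0^l\text{ for all }l\}$. Put
\[
B=\sum_{l,i,j}\big(g_{ij}^l\tilde h_{ij}^l-\delta_{ij}^l\tilde z_{ij}^l\big).
\]
By \eqref{e:M3}, the terms with $z_{ij}^l\ne0$ vanish and the others are nonnegative. Those with $i\in K_j^l$ are at least a positive constant times $|\tilde z_{ij}^l|$. Hence $\Delta z_{ij}^l=O(B)$ for $i\in K_j^l\cup\{0\}$.

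The vectors $\bar h_i^{l-1}$ of these samples span $\R^{m+1}$. So the change in the incoming weights of unit $j$ in layer $l$ is $O(B+|\Delta h^{l-1}|)$. Induction on $l$ gives $|\Delta w'|=O(B)$.

On the other hand, \eqref{e:M1} and \eqref{e:M2} give $\sum_i\lambda_iy_i=0$, $\sum_i\langle\delta_i^1,\tilde z_i^1\rangle=0$, and
\begin{align*}
\sum_i\langle\delta_i^l,\tilde z_i^l\rangle&=\sum_i\langle g_i^{l-1},\tilde h_i^{l-1}\rangle+\sum_i\langle\delta_i^l,\Delta W^l\Delta h_i^{l-1}\rangle\qquad(l\ge2),\\
\sum_i\lambda_i\tilde y_i&=\sum_i\langle g_i^L,\tilde h_i^L\rangle+\sum_i\lambda_i\langle\Delta a,\Delta h_i^L\rangle .
\end{align*}
The sum defining $B$ therefore telescopes. As $E$ is convex in the outputs,
\begin{equation}\label{e:growth}
E(\tilde w)-E(w^\circ)\ \ge\ \sum_i\lambda_i(\tilde y_i-y_i)\ =\ B+O(|\Delta w||\Delta w'|)\ \ge\ c_1|\Delta w'|
\end{equation}
near $w^\circ$, for some $c_1>0$. If $\Delta w'=0$ but $\Delta w\ne0$, then $\tilde y\ne y$, because the $\bar h_i^L$ span $\R^{m+1}$. The first inequality is then strict, by strict convexity. So for a small $\rho>0$, the point $w^\circ$ is the unique minimizer of $E$ on $\mathcal S\cap\{|\Delta w|\le\rho\}$. By compactness, $E\ge E(w^\circ)+\omega$ on $\mathcal S\cap\{|\Delta w|=\rho\}$ for some $\omega>0$.

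\emph{Step 6: the trap.} Let $\Omega$ be the open set on which all the ratios $\mu_j^l=\tilde z_{0j}^l/z_{0j}^l$ are positive. Define $\pi:\Omega\to\mathcal S$ by dividing the incoming weights and bias of each unit by its $\mu_j^l$ and multiplying its outgoing weights by $\mu_j^l$. This map is continuous and preserves the function computed by the network. Put
\[
\U=\{\tilde w\in\Omega:\ |\pi(\tilde w)-w^\circ|<\rho\}.
\]
The product $\tilde a_j\tilde W_{jj}^L\cdots\tilde W_{jj}^{l+1}\mu_j^l$ is unchanged by $\pi$ and is positive at $w^\circ$. If $\rho$ was chosen small enough, it is bounded away from zero on $\U$. So each $\mu_j^l$ is bounded away from zero on bounded subsets of $\U$, and $\overline\U\subset\Omega$. Consequently $|\pi(\tilde w)-w^\circ|=\rho$ on $\partial\U$. Thus $\inf_\U E=E(w^\circ)$ and $\inf_{\partial\U}E\ge E(w^\circ)+\omega$.
\end{proof}

\subsection{Sensitivity to perturbations}\label{s:pert}
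The construction places samples exactly on kinks. This section shows that the trap needs neither exact data nor a nonsmooth activation.

\begin{assumption}\label{a:3}
At each time $t$, every input and target differs from its nominal value by at most $M$. The perturbations are otherwise arbitrary, and $E_t$ denotes the loss on the perturbed data.
\end{assumption}

\begin{theorem}\label{t:robust}
Take the nominal data of Theorem \ref{t:trap}, and let the activation be either ReLU or the softplus function $\log(1+e^z)$. There are $M>0$, $E_{\min}>0$ and a nonempty open set $\U_0$ with the following property. Under Assumption \ref{a:3}, every continuous path with $w(0)\in\U_0$ and $E_t(w(t))\le E_0(w(0))+M$ for all $t$ satisfies $E_t(w(t))\ge E_{\min}$ for all $t$.
\end{theorem}
\begin{proof}
We first extend Steps 5 and 6 to softplus. Let $\sigma_\theta(z)=\theta\log(1+e^{z/\theta})$ for $\theta>0$, and $\sigma_0=\sigma$. Give each unit its own parameter $\theta_j^l\ge0$, and include these parameters in both $\Delta w$ and $\Delta w'$. Since $0\le\sigma_\theta-\sigma\le\theta$, we still have $\Delta h=O(|\Delta w'|)$.

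If $0<\delta<g$, the function $g\sigma_\theta(z)-\delta z$ is continuous and positively homogeneous in $(z,\theta)$, and positive away from the origin. It is therefore at least a positive multiple of $|z|+\theta$. This applies to the terms of $B$ with $i\in K_j^l$. The other terms with $z_{ij}^l=0$ are nonnegative, and those with $z_{ij}^l\ne0$ are $O(|\theta|^2)$. Thus $|\theta|=O(B)$, and Step 5 goes through in the enlarged parameter space.

Rescaling a softplus unit by $\mu$ as in Step 6 turns it into a $\sigma_{1/\mu}$ unit. So $\pi$ maps softplus networks into the enlarged set $\mathcal S$, with $\theta=1/\mu$. Define $\U$ as before. It is nonempty, since for small $\theta>0$ a small adjustment of the biases of $w^\circ$ gives a point of $\mathcal S$. Its closure lies in $\Omega$, since $\mu_j^l>1/\rho$ on $\U$.

For either activation we now have $\inf_\U E=E^\circ$ and $\inf_{\partial\U}E\ge E^\circ+\omega$, where $E^\circ>0$ is the ReLU loss at $w^\circ$ and $\omega>0$. The functions computed on $\overline\U$ belong to a continuous family with a compact parameter set. Hence we can choose $M<\omega/4$ so that $|E_t-E|<\min(\omega/4,E^\circ/2)$ on $\overline\U$.

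Let $\U_0=\{w\in\U:E(w)<E^\circ+\omega/4\}$. Along the path, $E_t<E^\circ+3\omega/4$, whereas $E_t>E^\circ+3\omega/4$ on $\partial\U$. The path therefore stays in $\U$, and we may take $E_{\min}=E^\circ/2$.
\end{proof}

\begin{remark}
Constant perturbations show that the failure occurs on an open set of data, so assuming general position does not remove it. For softplus and fixed data, the update of \cite{RRO},
\[
\dot w_p=-k_p\sign(\partial_pE)\,|\partial_pE|^\alpha E^\beta ,
\]
gives $\dot E\le0$. Theorem \ref{t:robust} therefore applies to it for all positive gains and exponents. It also applies to gradient flow and to damped momentum dynamics started at rest.
\end{remark}

\section{Numerical illustration}\label{s:num}
No simulations are used in this paper. Table \ref{tab} evaluates the proved bounds. For example, a network with $1024$ inputs and $100$ hidden layers of width $1024$ has more than $10^8$ weights and can interpolate any $262{,}144$ distinct samples. It nevertheless has a trap on $1{,}124$ samples.

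\begin{table}[ht]
\centering
\begin{tabular}{rrrrr}
\toprule
Width & Explicit settling time & Zero loss from every start & Traps exist & Interpolation\\
$m$ & (Theorem \ref{t:time}) & (Theorem \ref{t:pos}) & (Theorem \ref{t:trap}) & (Lemma \ref{l:mem})\\
\midrule
256 & $N\le225$ & $N\le259$ & $N\ge348$ & $N\le16{,}384$\\
1024 & $N\le961$ & $N\le1028$ & $N\ge1124$ & $N\le262{,}144$\\
4096 & $N\le3969$ & $N\le4101$ & $N\ge4204$ & $N\le4{,}194{,}304$\\
\bottomrule
\end{tabular}
\caption{Sample sizes covered by each result. Every entry holds for all $L\ge2$.}
\label{tab}
\end{table}

\section{Conclusion and Future Work}\label{s:concl}
The loss of a deep ReLU network of width $m$ supports a global finite-time guarantee for up to $m+\Theta(\log m)$ samples, and no more. Beyond that point, neither additional layers nor a different update can restore the guarantee while the loss is required not to increase. A guarantee for larger data sets must restrict the data or the initialization, or allow the loss to rise.

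Several questions remain open. The coefficient of the logarithm in \eqref{e:main} is only located between $\frac12$ and $4$. Our traps use input dimension $m$, and a fixed small input dimension may behave differently. The proofs do not cover the logistic sigmoid used in the single neuron case of \cite{RRO}. It would also be useful to obtain the settling time of Theorem \ref{t:time} from a local feedback rule.

\section*{Broader Impact}
These results indicate what must be checked before a training deadline is certified for a time-critical system: a large number of weights is not enough. They are worst-case statements. The barrier around our traps may be very low, and we make no claim that a random initialization is likely to fall into one.

\end{document}
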